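# Residual Weighted Learning with In-Sample Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual weighted learning (RWL) estimates an individualized treatment rule in two steps. It regresses the outcome on the covariates, ignoring treatment, and then uses the residuals as classification weights. Both steps use the same subjects, but the theory of Zhou et al. (2017) holds the regression function fixed. In this article we ask what RWL learns when the regression overfits. We treat least squares with an arbitrary convex penalty and an arbitrary design, and allow degrees of freedom proportional to the sample size. (1) Apart from ties, RWL is consistent for all such fits with leverages bounded away from one if and only if the two arms are stochastically ordered given the covariates. (2) Under this ordering, the estimation error has the usual square-root dependence on the complexity of the rules, and the regression enters only through its leverages. (3) For continuous outcomes, the role of the noise variance is taken by the observed generalized cross-validation score of the regression. A lower bound for all methods shows that this dependence is sharp. The main tool is an exponential inequality for in-sample residuals, proved by a change of variables.

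## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment from the covariates of a patient. Zhao et al. (2012) estimated such rules by classification weighted by outcomes. Zhou et al. (2017) replaced the outcomes by residuals from a regression that omits treatment, and called the method residual weighted learning (RWL). Related methods are studied by Zhou and Kosorok (2017) and Liu et al. (2018).

Zhou et al. (2017) prove consistency for every fixed regression function. They conclude that poor residuals cannot destroy consistency, and suggest trying flexible regression methods. In their procedure, however, the regression is fitted to the subjects whose residuals are used. A flexible fit absorbs part of each subject's own treatment effect, and this bias need not vanish as the sample grows. Can it change the rule that RWL learns?

Earlier work mostly removes the bias or assumes it to be small. Cross-fitting computes each residual from other subjects (Zhao et al. 2019; Athey and Wager 2021). Without sample splitting, one assumes a Donsker condition, or that replacing one observation changes the scores by $o(n^{-1/2})$ (Chen et al. 2022). A fit with leverages of constant order is not stable in this sense. Lei and Ding (2021) correct a leverage bias in least squares estimates of the average treatment effect. Jain et al. (2026) show that same-sample value estimates can be inconsistent in proportional dimension, and correct them for neural networks with Gaussian covariates. When treatment has no effect at all, any fit that ignores treatment may be used (Rosenbaum 2002; Van Lancker et al. 2024), but then there is no rule to learn.

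We leave the bias in place. The optimal rule depends only on the sign of the treatment effect, so a positive reweighting of subjects does not change it. Kallus (2021) used this freedom to choose efficient weights. We determine when overfitting acts as such a reweighting. The difficulty is that these weights depend on all the outcomes, and we assume nothing that would make them converge.

Our contributions are the following.

1. We prove an exponential inequality for the residuals of any convex penalized least squares fit. It is centered by the observed leverages and normalized by the observed residuals.
2. We show that stochastic ordering of the arms is the exact condition under which these residuals are safe for RWL. Without it, RWL can send every patient to the worse arm.
3. We obtain excess risk bounds and convergence rates that require no consistency or entropy bound for the regression, and allow leverages of constant order.
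4. We bound the excess risk by the generalized cross-validation score, including for fits whose leverages all tend to one, and give a matching lower bound.

We know of no earlier excess risk bound for treatment rules that covers uncorrected in-sample fits of this kind.

Section 2 describes the method. Section 3 treats excess risk, consistency and rates. Section 4 concerns the choice of the regression, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Residual Weighted Learning

We observe $n$ independent copies of $(X,A,R)$, where $X\in\mathcal X\subset\mathbb R^p$, $A\in\{1,-1\}$, and larger outcomes $R$ are better. The randomization probability $\pi(a,x)\ge\pi_0>0$ is known. Let
$$\delta(x)=\mathbb E(R\mid X=x,A=1)-\mathbb E(R\mid X=x,A=-1),\qquad d^*=\operatorname{sign}\delta,$$
with $\operatorname{sign}0=-1$. The excess risk, or loss in value, of a rule $d$ is
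$$\mathcal E(d)=\mathbb E\big[|\delta(X)|\,\mathbb I\{d(X)\ne d^*(X)\}\big].$$

The smoothed ramp loss is $T(u)=(1-u)_+^2$ for $u\ge0$ and $T(u)=2-T(-u)$ for $u<0$. Let $K$ be a bounded kernel with reproducing kernel Hilbert space $\mathcal H_K$. Given residuals $\hat r_i$, RWL takes a global minimizer $\hat f$, over $f=h+b$ with $h\in\mathcal H_K$ and $b\in\mathbb R$, of
$$\frac\lambda2\|h\|_K^2+\frac1n\sum_{i=1}^n\frac{\hat r_i}{\pi(A_i,X_i)}T\big(A_if(X_i)\big). \tag{1}$$

Write $B_i=A_i/\pi(A_i,X_i)$, $d_i=d^*(X_i)$ and $\delta_i=\delta(X_i)$. For $\phi\in[0,1]^n$ put
$$G(\phi)=\sum_i\phi_id_iB_i\hat r_i,\qquad S(\phi)=\sum_i\phi_i|\delta_i|.$$
Since $T-1$ is odd, (1) equals, up to a term free of $f$,
$$\frac\lambda2\|h\|_K^2+\frac2nG(\phi_f),\qquad \phi_{f,i}=\tfrac12T\big(d_if(X_i)\big). \tag{2}$$
The excess $T$-risk is $\mathcal E_T(f)=\mathbb E[|\delta(X)|T(d^*(X)f(X))]$, which is at least $\mathcal E(\operatorname{sign}f)$. The approximation error is
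$$\mathcal A(\lambda)=\inf_{h,b}\Big\{\frac\lambda2\|h\|_K^2+\mathcal E_T(h+b)\Big\}.$$
Throughout, $C$ denotes a universal constant, and fits, minimizers and suprema are taken to be measurable.

### 2.2 In-Sample Residuals

**Definition 2.1.** A *convex fit* is a map
$$\hat g(r)=\arg\min_{g\in\mathbb R^n}\big\{\tfrac12\|r-g\|^2+J(g)\big\},\qquad r\in\mathbb R^n,$$
where $J:\mathbb R^n\to(-\infty,\infty]$ is closed, proper and convex, and depends on the data only through $X_1,\dots,X_n$. Its residual map is $\Psi(r)=r-\hat g(r)$, and $\hat r=\Psi(R_1,\dots,R_n)$.

Examples include least squares, kernel ridge regression, the lasso, the elastic net, total variation penalties and shape-constrained regression. Under 1:1 allocation, the main effects and null models of Zhou et al. (2017) are convex fits.

The map $\Psi$ is the gradient of a convex function and satisfies
$$\langle r-r',\Psi(r)-\Psi(r')\rangle\ge\|\Psi(r)-\Psi(r')\|^2 \tag{3}$$
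(Bauschke and Combettes 2017, Chapter 12). It is therefore 1-Lipschitz. Almost everywhere it has a symmetric Jacobian $W(r)$ with $0\preceq W\preceq I$. Put $w_i=W_{ii}$. The *leverage* of subject $i$ is $\partial\hat g_i/\partial r_i=1-w_i$, and the sum of the leverages is the number of degrees of freedom.

Let $F_{x,a}$ be the distribution function of $R$ given $X=x$ and $A=a$. Put $\Delta_x=F_{x,-1}-F_{x,1}$, so that $\delta(x)=\int\Delta_x$. A subscript $i$ will stand for $x=X_i$. Given the covariates and the other outcomes, integration by parts shows that $B_i\hat r_i$ has mean
$$\int w_i(R_1,\dots,R_{i-1},y,R_{i+1},\dots,R_n)\,\Delta_i(y)\,dy. \tag{4}$$
Thus overfitting discounts the treatment effect, and it may do so unevenly across outcome levels. This suggests the following condition.

**Definition 2.2.** The arms are *ordered at $x$* if $d^*(x)\Delta_x(y)\ge0$ for all $y$. They are *ordered* if this holds for almost every $x$.

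The better arm may vary with $x$. Ordering always holds for binary outcomes. It also holds for Poisson outcomes, and for additive errors whose law given $x$ is the same in both arms.

## 3 Theoretical Properties

### 3.1 An Exponential Inequality

When $R$ has a density $p_x$ given $X=x$, with the arms pooled, define
$$\kappa_i=\Delta_i(R_i)/p_i(R_i).$$
This is the treatment effect at the observed outcome level. Its conditional mean is $\delta_i$ if $\Delta_i$ vanishes wherever $p_i$ does. In the next theorem $w_i$ is evaluated at the observed outcomes.

**Theorem 3.1.** *Condition on the covariates, and suppose that each $R_i$ has a bounded density in each arm. Let $\theta_1,\dots,\theta_n$ be real numbers with $\theta_i\Delta_i\ge-p_i/4$ almost everywhere. Then, for every convex fit,*
$$\mathbb E\exp\Big\{\sum_i\theta_i(w_i\kappa_i-B_i\hat r_i)-5\sum_i\theta_i^2\Big(\frac{\hat r_i^2}{\pi_0^2}+w_i\kappa_i^2\Big)\Big\}\le1 .$$

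So the dependent terms $B_i\hat r_i-w_i\kappa_i$ obey the kind of bound that holds for independent centered variables.

We use the theorem in the following form. Suppose that $d_i\Delta_i\ge0$ and $\phi_i|\kappa_i|\le c$ for all $i$, and let $0<\theta\le1/(10c)$. Take $\theta_i=\theta\phi_id_i$. By Markov's inequality, with probability at least $1-e^{-k}$,
$$G(\phi)\ge\frac12\sum_iw_i\phi_i|\kappa_i|-\frac{5\theta\|\hat r\|^2}{\pi_0^2}-\frac k\theta . \tag{5}$$

The proof borrows the idea behind the change of variables formula for nonlinear shifts of Gaussian measure (Ramer 1974; Üstünel and Zakai 2000). The related first and second moment identities are due to Stein (1981) and Bellec and Zhang (2021). Here the outcomes are not Gaussian, and we shift the randomization probabilities instead.

### 3.2 Excess Risk

For the rest of Section 3 we assume that $|R|\le M$ and that $J$ has a minimizer in $[-M,M]^n$. The usual penalties are minimized at zero. We no longer assume densities. For $0<\rho\le1$ let
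$$m_\rho=\operatorname*{ess\,sup}_{r\in[-2M,2M]^n}\#\{i:w_i(r)<\rho\}.$$
This function of the covariates counts the subjects whose leverage exceeds $1-\rho$.

It is often easy to bound. Suppose that $\hat g=Z\hat\beta$, where $Z$ has rows $z_i^T$, and that the penalty is $\gamma\|\beta\|^2/2$ plus any convex function. Suppose that $Z^TZ+\gamma I$ is invertible. If $r_i$ changes by $t$, the change $u$ in $\hat\beta$ satisfies $u^T(Z^TZ+\gamma I)u\le tz_i^Tu$. By the Cauchy–Schwarz inequality, the leverage is at most $z_i^T(Z^TZ+\gamma I)^{-1}z_i$. Hence $m_\rho=0$ whenever the ridge leverages are at most $1-\rho$.

**Lemma 3.2.** *Suppose that the arms are ordered, and condition on the covariates. For each $\phi\in[0,1]^n$ and $k\ge1$, with probability at least $1-3e^{-k}$,*
$$G(\phi)\ge\frac\rho{16}S(\phi)-\frac{44M}{\pi_0}\sqrt{\frac{n(k+m_\rho)}\rho}.$$

Let $\mathcal F_\lambda=\{h+b:\|h\|_K^2\le4M/(\pi_0\lambda),\ b\in\mathbb R\}$. Let $N_\lambda(\epsilon)$ be the maximum, over $x_1,\dots,x_n$, of the number of Euclidean balls of radius $\epsilon\sqrt n$ needed to cover $\{(T(f(x_i))/2)_{i\le n}:f\in\mathcal F_\lambda\}$.

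**Theorem 3.3.** *If the arms are ordered, then for every convex fit, every $\epsilon>0$ and every $0<\rho\le1$,*
$$\mathbb E\,\mathcal E(\operatorname{sign}\hat f)\le\frac{16}\rho\mathcal A(\lambda)+\frac{CM}{\pi_0\rho^{3/2}}\left(\epsilon+\sqrt{\frac{\log(3N_\lambda(\epsilon))+\mathbb Em_\rho}{n}}\right).$$

Only the class of rules contributes entropy. A regression that spends $0.9n$ degrees of freedom, with leverages at most $0.95$, costs a constant factor.

### 3.3 Universal Consistency

Call a sequence of convex fits *non-interpolating* if $\mathbb Em_\rho=o(n)$ for some fixed $\rho>0$. Some such condition is needed, since an interpolating fit leaves no residuals.

**Theorem 3.4.** *Let $\mathcal X$ be compact, let $K$ be universal, and let $\lambda_n\to0$ with $n\lambda_n\to\infty$.*

*(a) If the arms are ordered, then $\mathbb E\,\mathcal E(\operatorname{sign}\hat f)\to0$ for every non-interpolating sequence of convex fits.*

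*(b) Suppose that, with positive probability, $\delta(X)\ne0$ and the arms are not ordered at $X$. Then there are $\rho>0$ and convex fits with $m_\rho=0$ for which $\liminf_n\mathbb E\,\mathcal E(\operatorname{sign}\hat f)>0$.*

*In particular, if $P(\delta(X)=0)=0$, RWL is consistent for all non-interpolating convex fits if and only if the arms are ordered.*

The fit in (b) is an elastic net with one intercept per subject, and it may overfit very little. Under 1:1 allocation, let $R=0$ in arm $-1$. In arm $1$, let $R=1$ with probability $\epsilon\le0.1$, and $R=-\epsilon/2$ otherwise. Arm $1$ has the larger mean. Take $J(g)=\sum_i(\epsilon|g_i|+g_i^2/6)$. The responders get the residual $(1+3\epsilon)/4$, and all other outcomes are unchanged. Arm $1$ now has the smaller mean residual. Thus a fit with about $3\epsilon n/8$ degrees of freedom makes RWL assign the worse arm to everyone in the limit.

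The other two features of Definition 2.1 also matter, even for ordered arms.

* *Convexity.* Let $R=2/3$ in arm $1$ and $R=1/3$ in arm $-1$. Least squares over $\mathbb Z^n$ has zero leverages almost everywhere. Its residuals are $-1/3$ and $1/3$, in the wrong order.
* *Ignoring treatment.* Zhou et al. (2017) weight the regression by $1/\{2\pi(A_i,X_i)\}$, which depends on treatment under unequal allocation. Let $\pi(1,x)=1/4$, with $R=3$ in arm $1$ and $R=2$ in arm $-1$. With $J(g)=\|g\|^2/2$, the weighted fit has residuals $1$ and $6/5$, again in the wrong order. The unweighted fit is covered by Theorem 3.4(a).

Ordering can be dropped if the fit is linear, and convexity can be dropped if the outcome is binary.

**Proposition 3.5.** *The bound in Theorem 3.3 also holds in each of the following cases.*

*(a) The convex fit is linear in the outcomes, and the arms need not be ordered.*

*(b) $R\in\{0,1\}$, $M=1$, and the fitted values are arbitrary $[0,1]$-valued functions of all the covariates and outcomes. Here $m_\rho$ is replaced by $\#\{i:|\hat r_i|<\rho\}$.*

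Case (b) covers logistic regression and random forests that do not use the treatment assignments.

### 3.4 Convergence Rate

Let $\mathcal X$ be the unit ball and $K_\sigma(x,z)=\exp(-\sigma^2\|x-z\|^2)$. Let $\tau_x$ be the distance from $x$ to $\{z:\delta(z)\delta(x)\le0\}$. The distribution has *geometric noise exponent* $q>0$ if $\mathbb E[|\delta(X)|e^{-\tau_X^2/t}]\le c\,t^{qp/2}$ for some $c$ and all $t>0$. In that case Lemma 3.9 of Zhou et al. (2017) gives $\mathcal A(\lambda)=O(\lambda^{q/(q+1)})$ for $\sigma=\lambda^{-1/\{(q+1)p\}}$.

**Proposition 3.6.** *Suppose that the arms are ordered and the geometric noise exponent is $q$. Take $\lambda_n=n^{-(q+1)/(2q+1)}$ and $\sigma_n^p=n^{1/(2q+1)}$. For all convex fits with $\mathbb Em_\rho=O(n^{1/(2q+1)})$ for some fixed $\rho$,*
$$\mathbb E\,\mathcal E(\operatorname{sign}\hat f)=O\big(n^{-q/(2q+1)}(\log n)^{(p+1)/2}\big).$$

For a fixed regression function, Zhou et al. (2017) obtain $n^{-q/(3q+1)}$. For outcome weighted learning with convex losses, Wang (2026) obtains $n^{-q/(2q+1)}$. Our improvement on the first exponent comes from a known entropy bound. The new point is that in-sample overfitting does not lower the exponent.

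## 4 Choice of the Regression Fit

A more flexible fit leaves less noise in the residuals, but also less signal. We now quantify this trade-off with observed quantities, and allow unbounded outcomes. Let
$$\nu=\sum_iw_i,\qquad \mathrm{GCV}=\frac{n\|\hat r\|^2}{\nu^2},\qquad \hat m=\#\Big\{i:w_i<\frac\nu{2n}\Big\},$$
all evaluated at the observed outcomes. Here $\nu$ is the residual degrees of freedom, and GCV is the generalized cross-validation score of Craven and Wahba (1979). The count $\hat m$ is zero when no subject keeps less than half the average share of $\nu$.

We state the result for the 0–1 version of RWL. Let $\hat d$ minimize $\sum_i\hat r_i\,\mathbb I\{A_i\ne d(X_i)\}/\pi(A_i,X_i)$ over a class $\mathcal D$. Let $N$ be the largest number of distinct restrictions of $\mathcal D$ to $2n$ points.

**Theorem 4.1.** *Suppose that $d^*\in\mathcal D$. Suppose that, for almost every $x$, $R$ has a bounded density in each arm and $0\le d^*(x)\Delta_x\le\bar\kappa\,p_x$, where $\bar\kappa>0$. Let $0<\alpha<1$ and $k=\log\{N(\log_2n+3)/\alpha\}$. For every convex fit, with probability at least $1-\alpha$,*
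$$\mathcal E(\hat d)\le\frac{84}{\pi_0}\sqrt{\frac{k\cdot\mathrm{GCV}}{n}}+\bar\kappa\Big(\frac{122k}\nu+\frac{3\hat m}n\Big).$$
*The right side is read as infinite if $\nu=0$.*

For $N(0,\sigma_0^2)$ errors and 1:1 allocation, one may take $\bar\kappa=\|\delta\|_\infty\exp\{\|\delta\|_\infty^2/(8\sigma_0^2)\}$; see the proof of Theorem 4.2.

The leading term is the familiar bound for independent weights, with GCV in place of their second moment. GCV is known to estimate the prediction error of convex fits under Gaussian designs (Bellec 2020). Theorem 4.1 has no design assumption and does not require GCV to estimate anything. It holds simultaneously over a finite list of fits if the logarithm of the length of the list is added to $k$. A penalty level chosen from a grid by GCV is therefore covered.

The fit may come close to interpolation. Take Gaussian errors, 1:1 allocation and $|\delta|\le\sigma_0$. Let the main effect be linear, with arbitrary coefficients, in $p=n-\lceil\sqrt n\rceil$ independent standard normal covariates. For ordinary least squares, $\nu=\lceil\sqrt n\rceil$ and $\mathbb E\|\hat r\|^2\le\frac54\sigma_0^2\nu$. Each $w_i$ has the $\mathrm{Beta}(\nu/2,p/2)$ law, so $\hat m=0$ with probability tending to one. Every leverage tends to one, yet the excess risk is $O_P(\sigma_0\sqrt k\,n^{-1/4})$. Under ten-fold cross-fitting, this regression would have fewer subjects than coefficients.

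The loss of sample size from $n$ to $\nu$ is unavoidable. Let $X=(Z,X')$, where $Z$ is uniform on $\{1,\dots,v\}$ and independent of $X'$. Under 1:1 allocation, let
$$R=\mu(X')+\tfrac12A\,\delta(Z)+\sigma_0\varepsilon,\qquad\varepsilon\sim N(0,1).$$
Here $\mu$ is an independent centered Gaussian process. Its covariance and the law of $X'$ are arbitrary. Let $\Gamma$ be the covariance matrix of $(\mu(X_i'))_{i\le n}$ given the covariates. Kernel ridge regression with this covariance is the convex fit with $W=\sigma_0^2(\Gamma+\sigma_0^2I)^{-1}$. Put $\bar\nu=\mathbb E\operatorname{tr}W$.

**Theorem 4.2.** *Suppose that $v\le\bar\nu$, and let expectations include the draw of $\mu$. Every estimated rule $\tilde d$ satisfies*
$$\sup_{|\delta|\le\sigma_0}\mathbb E\,\mathcal E(\tilde d)\ge\frac{\sigma_0}4\sqrt{\frac v{\bar\nu}}.$$
*For kernel ridge regression and $|\delta|\le\sigma_0$, Theorem 4.1 applies to the rules based on $Z$, with $N\le2^v$, $\bar\kappa=1.2\sigma_0$ and*
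$$\mathbb E(\mathrm{GCV}/n\mid X_1,\dots,X_n)\le\frac{5\sigma_0^2}{4\nu}.$$

At a fixed confidence level, the two bounds have the same order when $\hat m=0$, $\nu\asymp\bar\nu$ and $v\ge\log\log n$. In that case no method, with or without sample splitting, improves the order attained by in-sample residuals.

## 5 Discussion

For ordered arms, a convex regression that ignores treatment can be fitted to the whole trial and used in RWL without correction. The quantities to inspect are its leverages and its GCV score. When the outcome distributions may cross, as for a treatment that greatly helps a few patients and mildly harms the rest, a linear fit or cross-fitting is the safer choice.

Several limits should be noted. The results concern the rule, and the minimized criterion is not a valid estimate of its value. The approximation error in Theorem 3.3 is multiplied by a constant, so we do not claim convergence to the best rule in a class that cannot approximate $d^*$. For a general bounded kernel and $m_\rho=0$, our covering argument gives an estimation error of order $(n\lambda)^{-1/4}$, which is slower than the bound for a fixed regression function. Like Zhou et al. (2017), we analyze global minimizers of (1). The constants have not been optimized, and we report no numerical study. Poisson likelihood fits, support vector regression and random forests with non-binary outcomes fall outside Definition 2.1, and remain open.

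## Appendix A. Proofs

**Proof of Theorem 3.1**

Let $F_i$ be the distribution function with density $p_i$, and let $p_{i,a}$ be the density in arm $a$. Put
$$\bar B_i(y)=\mathbb E(B_i\mid R_i=y)=\frac{p_{i,1}(y)-p_{i,-1}(y)}{p_i(y)},$$
with $\bar B_i=0$ where $p_i=0$. Then $|\bar B_i|\le1/\pi_0$, and $\Delta_i$ has derivative $-p_i\bar B_i$ almost everywhere.

Let $s_i(r)$ be $\theta_i\Psi_i(r)$ truncated to $[-\pi_0/2,\pi_0/2]$. Define a Lipschitz map $U$ by
$$U_i(r)=F_i(r_i)+s_i(r)\Delta_i(r_i).$$
For $|s|\le\pi_0/2$, the function
$$F_i+s\Delta_i=\{\pi(1,X_i)-s\}F_{i,1}+\{\pi(-1,X_i)+s\}F_{i,-1}$$
is a distribution function with density $p_i(1-s\bar B_i)\ge p_i/2$. In particular $U$ takes values in $[0,1]^n$.

*Step 1: injectivity.* Let $E_i$ be the set of points where $p_i>0$ that lie in no nondegenerate closed interval on which $F_i$ is constant. Then $E=\prod_iE_i$ has probability one, and $F_i$ is strictly increasing on $E_i$.

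Let $r,r'\in E$ satisfy $U(r)=U(r')$, and put $u=\Psi(r)-\Psi(r')$. We have $s_i(r)-s_i(r')=\gamma_i\theta_iu_i$ for some $\gamma_i\in[0,1]$. Suppose that $u_i\ge0$ and $r_i-r_i'>u_i/2$. Let $(y_t,s_t)$, $0\le t\le1$, move linearly from $(r_i',s_i(r'))$ to $(r_i,s_i(r))$. For almost every $t$,
$$\begin{aligned}\frac d{dt}\{F_i(y_t)+s_t\Delta_i(y_t)\}&=(r_i-r_i')\,p_i(y_t)\{1-s_t\bar B_i(y_t)\}+\gamma_iu_i\theta_i\Delta_i(y_t)\\&\ge p_i(y_t)\Big(\frac{r_i-r_i'}2-\frac{u_i}4\Big).\end{aligned}$$
The integral over $t$ is positive because $F_i(r_i)>F_i(r_i')$. This contradicts $U_i(r)=U_i(r')$.

Hence $u_i\ge0$ implies $r_i-r_i'\le u_i/2$. By symmetry, $u_i\le0$ implies $r_i-r_i'\ge u_i/2$. It follows that $\langle r-r',u\rangle\le\|u\|^2/2$, and (3) forces $u=0$. The two implications then give $r=r'$.

*Step 2: the Jacobian.* The area formula for injective Lipschitz maps (Evans and Gariepy 1992, Section 3.3) says that the integral of $|\det\nabla U|$ over $E$ is the volume of $U(E)$. It is thus at most one. Almost everywhere on $E$,
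$$\nabla U=\operatorname{diag}\{p_i(1-s_i\bar B_i)\}\,(I+DW),$$
where $D$ is diagonal with entries
$$D_i=\frac{\theta_i\kappa_i\,\mathbb I\{|\theta_i\Psi_i|<\pi_0/2\}}{1-s_i\bar B_i}\ge-\frac12 .$$

We bound the determinant by a trace form of Jensen's inequality. Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $W^{1/2}DW^{1/2}$, and put $c_{ij}=(W^{1/2}v_j)_i^2$. Then $\sum_ic_{ij}\le1$ and $\sum_jc_{ij}=w_i$. By concavity of the logarithm,
$$\log\det(I+DW)=\sum_j\log\Big(1+\sum_ic_{ij}D_i\Big)\ge\sum_iw_i\log(1+D_i).$$
Given all the outcomes, the $B_i$ are independent with means $\bar B_i(R_i)$, while $s_i$, $D_i$ and $w_i$ are fixed. Therefore
$$\mathbb E\prod_i(1-s_iB_i)(1+D_i)^{w_i}=\mathbb E\prod_i(1-s_i\bar B_i)(1+D_i)^{w_i}\le1. \tag{6}$$

*Step 3: logarithms.* Put $z_i=|\theta_i\hat r_i|/\pi_0$ and $a_i=\theta_i\kappa_i$. We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Since $|s_i-\theta_i\hat r_i|/\pi_0=(z_i-\frac12)_+\le z_i^2/2$,
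$$\log(1-s_iB_i)\ge-\theta_iB_i\hat r_i-\tfrac32z_i^2.$$
Also $|D_i|\le2|a_i|$. Considering $z_i<1/2$ and $z_i\ge1/2$ separately gives $|D_i-a_i|\le2|a_i|z_i\le a_i^2+z_i^2$. Thus
$$w_i\log(1+D_i)\ge w_ia_i-5w_ia_i^2-z_i^2.$$
Substituting both bounds into (6) proves the theorem. ∎

**Proof of Lemma 3.2**

Put $m=m_\rho$, $S=S(\phi)$ and $\Lambda=(M/\pi_0)\sqrt{n(k+m)/\rho}$. The map $\Psi$ vanishes at a minimizer of $J$. Hence $\|\Psi\|\le2M\sqrt n$ on $[-M,M]^n$, and $\|\Psi\|\le3M\sqrt n$ on $[-2M,2M]^n$. In particular $|G(\phi)|\le2Mn/\pi_0$. Since $S\le2Mn$, the claim is trivial if $k+m>n$. Otherwise set
$$\eta=\pi_0\sqrt{\rho(k+m)/n}\le\tfrac12,\qquad c=2M/\eta .$$

We use two Chernoff bounds. If $Y$ is a sum of independent variables in $[0,a]$, then each of
$$Y\ge\tfrac12\mathbb EY-ak,\qquad Y\le2\mathbb EY+ak \tag{7}$$
holds with probability at least $1-e^{-k}$.

*Step 1: a perturbed trial.* We move a few outcomes so that Theorem 3.1 applies with bounded local effects. Represent $R_i$ as $R_i(A_i)$, where $R_i(a)=F_{i,a}^{-1}(V_i)$ and $V_i$ is uniform and independent of $A_i$. Let $I_i$ be the interval between $R_i(-1)$ and $R_i(1)$, and let $L_i\le2M$ be its length. Then $P(y\in I_i)=|\Delta_i(y)|$ for almost every $y$. By ordering, $\mathbb EL_i=|\delta_i|$.

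Let $Y_i$ be uniform on $I_i$ given $V_i$, independently of $A_i$. For every Borel set $H$,
$$P(Y_i\in H)\ge\frac{\mathbb E|H\cap I_i|}{2M}=\frac1{2M}\int_H|\Delta_i|.$$
Independently, draw $\zeta_i\sim\mathrm{Bernoulli}(\eta\phi_i)$, and draw $e_i$ from the uniform density $u$ on $[-M/\sqrt n,M/\sqrt n]$. Define
$$\tilde R_i=(1-\zeta_i)R_i+\zeta_iY_i+e_i .$$

The pairs $(A_i,\tilde R_i)$ are independent. Each $\tilde R_i$ lies in $[-2M,2M]$ and has a bounded density in each arm. Marking the quantities of this trial by tildes, we have
$$\tilde\Delta_i=(1-\eta\phi_i)\,\Delta_i*u,\qquad\tilde p_i\ge\frac{\eta\phi_i}{2M}\,|\Delta_i|*u .$$
So $d_i\tilde\Delta_i\ge0$, and the variables $\xi_i=\phi_i|\tilde\kappa_i|$ are independent and lie in $[0,c]$. Their means are $\phi_i(1-\eta\phi_i)|\delta_i|\ge\phi_i|\delta_i|/2$.

*Step 2: the signal in the perturbed trial.* Apply (5) with $\theta=1/(10c)$. With probability at least $1-e^{-k}$,
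$$\tilde G(\phi)\ge\frac12\sum_i\tilde w_i\xi_i-\frac{9M^2n}{2c\pi_0^2}-10ck .$$
Almost surely, at most $m$ of the $\tilde w_i$ are below $\rho$. By (7), with probability at least $1-e^{-k}$,
$$\sum_i\tilde w_i\xi_i\ge\rho\Big(\sum_i\xi_i-cm\Big)\ge\rho\Big(\frac S4-ck-cm\Big).$$
Note that $c(k+m)=2\Lambda$ and $nM\eta/(\rho\pi_0^2)=\Lambda$. On these two events, therefore,
$$\tilde G(\phi)\ge\rho S/8-25\Lambda .$$

*Step 3: the cost of perturbing.* By (7), with probability at least $1-e^{-k}$ we have $\sum_i\zeta_iL_i^2\le4M\eta S+4M^2k$. Since $\Psi$ is 1-Lipschitz, on this event
$$\begin{aligned}|G(\phi)-\tilde G(\phi)|&\le\frac{\sqrt n}{\pi_0}\Big\{M+\Big(\sum_i\zeta_iL_i^2\Big)^{1/2}\Big\}\le\frac{3M\sqrt{nk}}{\pi_0}+\frac{2\sqrt{nM\eta S}}{\pi_0}\\&\le3\Lambda+\frac{\rho S}{16}+16\Lambda .\end{aligned}$$
Combining Steps 2 and 3 proves the lemma. ∎

**Proof of Theorem 3.3**

Compare (1) at $\hat f=\hat h+\hat b$ and at $f=0$. Since $|T-1|\le1$,
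$$\frac\lambda2\|\hat h\|_K^2\le\frac1{n\pi_0}\sum_i|\hat r_i|\le\frac{2M}{\pi_0}.$$
Hence $\hat f\in\mathcal F_\lambda$.

Condition on the covariates, and write $N=N_\lambda(\epsilon)$. The vector $\phi_f$ is obtained from $(T(f(X_i))/2)_i$ by the isometry $t\mapsto1-t$ in the coordinates with $d_i=-1$. So $\{\phi_f:f\in\mathcal F_\lambda\}$ has an $\epsilon\sqrt n$-net $\Phi\subset[0,1]^n$ with at most $N$ points. Apply Lemma 3.2 to each point with $k=\log(3N)+t$, take a union bound, and integrate over $t>0$. Averaging over the covariates with Jensen's inequality gives
$$\mathbb E\max_{\phi\in\Phi}\Big\{\frac\rho{16}S(\phi)-G(\phi)\Big\}\le\frac{CM}{\pi_0}\sqrt{\frac{n\{\log(3N)+\mathbb Em_\rho\}}\rho}. \tag{8}$$
Passing from $\phi_f$ to its nearest net point changes $G$ by at most $2M\epsilon n/\pi_0$, and $S$ by at most $2M\epsilon n$. Symmetrization and Hoeffding's maximal inequality on the same net give
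$$\mathbb E\sup_{f\in\mathcal F_\lambda}\Big\{\mathcal E_T(f)-\frac2nS(\phi_f)\Big\}\le CM\Big(\epsilon+\sqrt{\frac{\log(3N)}n}\Big).$$
Together these show that $\mathbb E\,\mathcal E_T(\hat f)$ is at most $(16/\rho)\,\mathbb E\{2G(\phi_{\hat f})/n\}$ plus the second term in the theorem.

Finally, (4), the ordering and $0\le w_i\le1$ give $\mathbb E(d_iB_i\hat r_i\mid X_1,\dots,X_n)\le|\delta_i|$. Since $\hat f$ minimizes (2), every fixed $f=h+b$ satisfies
$$\mathbb E\,\frac2nG(\phi_{\hat f})\le\frac\lambda2\|h\|_K^2+\mathbb E\,\frac2nG(\phi_f)\le\frac\lambda2\|h\|_K^2+\mathcal E_T(f). \tag{9}$$
Take the infimum over $f$. ∎

**Proof of Theorem 3.4**

We use Lemma 3.4 and Proposition 3.5 of Zhou et al. (2017). Under the present conditions on $K$ and $\lambda_n$, these give $\mathcal A(\lambda_n)\to0$, and show that RWL with bounded outcomes and the regression function fixed at zero has excess risk tending to zero in probability.

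(a) For $h+b\in\mathcal F_\lambda$ we have $\|h\|_\infty\le L$, where $L^2=4M\sup_xK(x,x)/(\pi_0\lambda)$. The function $T/2$ is 1-Lipschitz and is constant on each side of $[-1,1]$. It therefore suffices to cover the functions $h$ and the intercepts $|b|\le L+1$.

The set of vectors $(h(x_i))_{i\le n}$ has Gaussian width at most $L\sqrt n$. By Sudakov's inequality (Vershynin 2018, Section 7.4), its log covering number at radius $\epsilon\sqrt n/2$ is at most $CL^2/\epsilon^2$. Thus $\log N_{\lambda_n}(\epsilon)=O(1/\lambda_n)=o(n)$ for fixed $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$ in Theorem 3.3.

(b) If the arms are not ordered at $x$, right continuity makes $d^*(x)\Delta_x$ negative on a subinterval of $[-M,M]$ with rational endpoints. By countability, there are $l<u$ in $[-M,M]$ and $\rho\in(0,1)$ such that
$$\tilde\delta(x)=\rho\,\delta(x)+(1-\rho)\int_l^u\Delta_x(y)\,dy$$
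satisfies $\delta\tilde\delta<0$ on a set $H$ of positive probability. Put $y_0=(l+u)/2$ and
$$J(g)=\sum_i\Big\{\frac{u-l}2|g_i-y_0|+\frac{\rho}{2(1-\rho)}(g_i-y_0)^2\Big\}.$$
Then $\hat r_i=\psi(R_i)$, where $\psi(y_0)=0$ and $\psi'=\rho+(1-\rho)\mathbb I_{(l,u)}$. Hence $m_\rho=0$.

The procedure is now RWL for the outcome $\psi(R)$ with regression function zero. The treatment effect for this outcome is $\int\psi'\Delta_x=\tilde\delta(x)$. By the cited consistency result,
$$\int_H|\tilde\delta|\,\mathbb I\{\operatorname{sign}\hat f=d^*\}\,dP_X\to0$$
in probability. As $|\tilde\delta|>0$ on $H$, the same holds with $|\delta|$ in place of $|\tilde\delta|$. So $\mathcal E(\operatorname{sign}\hat f)\ge\int_H|\delta|\,dP_X-o_P(1)$. ∎

**Proof of Proposition 3.5**

In both cases $\|\hat r\|\le2M\sqrt n$. By the proof of Theorem 3.3, it suffices to prove (8) with $\rho S$ in place of $\rho S/16$, and (9) with its right side doubled. Condition on the covariates, and note that $m_\rho\le\sqrt{nm_\rho}$.

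(a) The matrix $W$ is now fixed, and
$$G(\phi)=\sum_i\phi_id_iw_iB_iR_i+\sum_{i\ne j}\phi_id_iB_iW_{ij}R_j .$$
The first sum has independent terms bounded by $M/\pi_0$. Its mean $\sum_i\phi_iw_i|\delta_i|$ lies between $\rho S(\phi)-2Mm_\rho$ and $S(\phi)$. The second sum has mean zero, so (9) holds.

For (8) we use the standard decoupling argument (Vershynin 2018, Section 6.1). The second sum is four times the average, over a uniformly random subset $I$ of subjects, of
$$\sum_{i\in I}\phi_id_iB_ic_i,\qquad c_i=\sum_{j\notin I}W_{ij}R_j .$$
Given $I$ and the outcomes outside $I$, these terms are independent and centered, and $\sum_{i\in I}c_i^2\le M^2n$. By Jensen's inequality and Hoeffding's maximal inequality, each of the two sums has expected maximal deviation from its mean, over $\Phi$, at most $C(M/\pi_0)\sqrt{n\log(3N)}$.

(b) Given the outcomes, the residuals are fixed and the $B_i$ are independent, with
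$$\mathbb E(B_i\mid R_i=1)=\frac{\delta_i}{P(R_i=1)},\qquad\mathbb E(B_i\mid R_i=0)=-\frac{\delta_i}{P(R_i=0)}.$$
The residual lies in $[0,1]$ in the first case and in $[-1,0]$ in the second. So the conditional mean of $G(\phi)$ is at least
$$\sum_i\phi_i|\delta_i||\hat r_i|\ge\rho S(\phi)-m_\rho,$$
and Hoeffding's maximal inequality gives (8). Averaging over the outcomes gives $\mathbb E(d_iB_i\hat r_i)\le2|\delta_i|$, which yields the doubled form of (9). ∎

**Proof of Proposition 3.6**

For $\sigma\ge1$ and $t<1/2$, the unit ball of $\mathcal H_{K_\sigma}$ has log covering number at most $c_p\sigma^p\log^{p+1}(1/t)$ at radius $t$ in the supremum norm on $\mathcal X$ (van der Vaart and van Zanten 2009, Lemma 4.5). Treating the intercept as in the proof of Theorem 3.4 gives
$$\log N_{\lambda_n}(1/n)=O\big(n^{1/(2q+1)}\log^{p+1}n\big).$$
Also $\mathcal A(\lambda_n)=O(n^{-q/(2q+1)})$. Apply Theorem 3.3 with $\epsilon=1/n$. ∎

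**Proof of Theorem 4.1**

Let $\phi_{d,i}=\mathbb I\{d(X_i)\ne d_i\}$ and $\ell_{d,i}=\phi_{d,i}|\kappa_i|$. For fixed $d$, the $\ell_{d,i}$ are independent and identically distributed in $[0,\bar\kappa]$, with mean $\mathcal E(d)$. The criterion at $d$ exceeds the criterion at $d^*$ by $G(\phi_d)$. Hence $G(\phi_{\hat d})\le0$.

Given the covariates, apply (5) to each of the at most $N$ vectors $\phi_d$ and each $\theta=2^{-j}/(10\bar\kappa)$, $0\le j\le\lceil\log_2n\rceil$. Put $Q=\|\hat r\|^2/\pi_0^2$. With probability at least $1-N(\log_2n+2)e^{-k}$, all these $\theta$ satisfy
$$\sum_iw_i\ell_{\hat d,i}\le10\,\theta Q+2k/\theta .$$
On this event,
$$\sum_iw_i\ell_{\hat d,i}\le14\sqrt{kQ}+20\bar\kappa k. \tag{10}$$
To see this, take the largest grid point not exceeding $\sqrt{k/Q}$. If there is none, then $\sqrt{kQ}>10\bar\kappa nk$ and (10) is trivial.

By the definition of $\hat m$,
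$$\frac1n\sum_i\ell_{\hat d,i}\le\frac2\nu\sum_iw_i\ell_{\hat d,i}+\frac{\bar\kappa\hat m}n. \tag{11}$$

We pass to the population by offset symmetrization, as in Liang et al. (2015). Let $\ell'_{d,i}$ come from an independent sample, and let $\epsilon_i$ be independent random signs. Use Jensen's inequality and the identity $\ell'-3\ell=2(\ell'-\ell)-(\ell'+\ell)$ to obtain
$$\mathbb E\sup_d\exp\Big\{\sum_i\frac{\mathcal E(d)-3\ell_{d,i}}{2\bar\kappa}\Big\}\le\mathbb E\sup_d\exp\Big\{\sum_i\frac{2\epsilon_i(\ell'_{d,i}-\ell_{d,i})-(\ell'_{d,i}+\ell_{d,i})}{2\bar\kappa}\Big\}.$$
Given both samples, the last supremum has at most $N$ distinct terms. Each has mean at most one, because $\cosh x\le e^{x^2/2}$ and $(\ell'-\ell)^2\le\bar\kappa(\ell'+\ell)$. So with probability at least $1-Ne^{-k}$,
$$\mathcal E(\hat d)\le\frac3n\sum_i\ell_{\hat d,i}+\frac{2\bar\kappa k}n .$$
Combine this with (10) and (11), using $\nu\le n$ and $\|\hat r\|/\nu=\sqrt{\mathrm{GCV}/n}$. The total failure probability is at most $N(\log_2n+3)e^{-k}=\alpha$. ∎

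**Proof of Theorem 4.2**

We use Assouad's method. Put $a=\sigma_0\sqrt{v/\bar\nu}\le\sigma_0$, and let $\delta(j)=a\omega_j$ for $\omega\in\{1,-1\}^v$. Given the covariates and treatments, the outcome vector is Gaussian with covariance $\sigma_0^2W^{-1}$. Flipping $\omega_j$ shifts its mean by $\pm u$, where $u_i=aA_i\mathbb I\{Z_i=j\}$. The Kullback–Leibler divergence between the two laws of the data is therefore
$$\frac{\mathbb E\,u^TWu}{2\sigma_0^2}=\frac{a^2\bar\nu}{2\sigma_0^2v}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The recommendation of $\tilde d$ for a new subject with $Z=j$ is a randomized test between them. Its error probability, averaged over $\omega$, is at least $1/4$. Each error costs $a$, so averaging over $j$ gives the lower bound.

For the second statement, condition on the covariates. The outcome vector has mean zero and covariance $\sigma_0^2W^{-1}+\operatorname{diag}(\delta_i^2/4)$. Thus
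$$\mathbb E\|\hat r\|^2\le\sigma_0^2\operatorname{tr}W+\tfrac14\sigma_0^2\operatorname{tr}W^2\le\tfrac54\sigma_0^2\nu .$$

It remains to bound $\bar\kappa$, given $\mu$. Center and scale the outcome so that the arms are $N(\pm\delta/2,1)$, and take $\delta\ge0$ by symmetry. With $\varphi$ the standard normal density,
$$0\le\Delta_x(y)=\int_{-\delta/2}^{\delta/2}\varphi(y+t)\,dt\le\delta\,\varphi(y)\cosh(y\delta/2)=\delta e^{\delta^2/8}p_x(y).$$
Since $e^{1/8}<1.2$, the proof is complete. ∎
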